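\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\Argmin}{Argmin}
\newcommand{\algbox}[1]{\fbox{\parbox{0.86\textwidth}{#1}}}

\title{\textbf{A Near-Optimal Newton Method with Bregman Distances beyond Convexity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Newton method regularized by a Bregman distance converges as $O(k^{-2})$ on convex composite problems with Lipschitz continuous Hessian. In this paper, we replace convexity by star-convexity, or more generally by $\gamma$-quasar-convexity, and raise the rate to $\tilde O(\gamma^{-3}k^{-7/2})$. To our knowledge, the best second-order rate for star-convex functions was $O(k^{-2})$, even in the unconstrained Euclidean case. Our result covers composite objectives and general norms, and the scaling function need not have a Lipschitz gradient. The bound contains one logarithmic factor, which disappears on convex problems. We prove a lower bound for deterministic methods, which determines the second-order oracle complexity of Euclidean quasar-convex minimization in all parameters, up to this factor. The main tool is a bisection in which the trust region shrinks together with the step. The method can be run without knowing the Lipschitz constant, and it extends to Taylor models of any order.
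\end{abstract}

\section{Introduction}

Newton's method acquires global complexity bounds once its quadratic model is regularized. For a composite objective $F=f+\psi$, Doikov and Nesterov \cite{DN21} studied the process
\begin{equation}\label{met-DN}
x_{k+1}=\argmin_u\big[\,\Omega(x_k;u)+\psi(u)+A_k\,\beta(x_k,u)\,\big].
\end{equation}
Here $\Omega(x_k;\cdot)$ is the second-order Taylor polynomial of $f$, $\beta$ is a Bregman distance, and $A_k$ is proportional to the square root of the norm of the current subgradient. The smooth Euclidean version was found independently by Mishchenko \cite{Mi}. The main complexity result \cite[Theorem~2]{DN21} assumes that $f$ is convex with $L$-Lipschitz Hessian, that the scaling function is $\sigma$-strongly convex with $1$-Lipschitz gradient, and that the initial level set has radius $D$. It guarantees accuracy $\eps$ after
\begin{equation}\label{eq-DN}
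O\Big(\big(\tfrac{LD^3}{\sigma^3\eps}\big)^{1/2}\Big)
\end{equation}
iterations, up to an additive logarithm.

For convex functions, the best possible exponent is now known. Monteiro and Svaiter \cite{MS} obtained the complexity $\tilde O(\eps^{-2/7})$. The logarithm was removed in \cite{CHJJS,KG}, and the resulting bound is optimal \cite{ASS}. Non-Euclidean norms are treated in \cite{CGM}. Recently, Doikov \cite{D26} reached $O(\eps^{-1/3})$ with one Bregman-regularized quadratic subproblem per iteration.

The situation is different if we weaken convexity. Nesterov and Polyak \cite{NP} proved that the rate $O(k^{-2})$ of the cubic Newton method needs only \emph{star-convexity}, which is the convexity inequality on segments ending at a minimizer $x^*$. A wider class is given by \emph{$\gamma$-quasar-convexity}:
\begin{equation}\label{eq-Quasar}
\la F'(x),x-x^*\ra\;\geq\;\gamma\,(F(x)-F^*),\qquad \gamma\in(0,1].
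\end{equation}
It arises in learning linear dynamical systems \cite{HMR} and generalized linear models \cite{WW}. First-order methods can be accelerated on this class \cite{GGK,HSS}, including in the presence of constraints \cite{MR}. Star-convex functions in general norms are considered in \cite{LLK}. However, we know of no second-order rate better than $O(k^{-2})$, even for $\gamma=1$.

The obstacle is that accelerated schemes use convexity between consecutive iterates. First-order methods can replace this inequality by a one-dimensional search. In a second-order method, the search has to be applied to the optimal value of a proximal subproblem. This subproblem is nonconvex, and its value is known only up to the Taylor error, which soon exceeds the differences that a bisection must detect.

In this paper, we overcome the obstacle by shrinking the trust region together with the step. Each halving divides the required decrease by about two, while the bound on the Taylor error is divided by eight. Under condition \eqref{eq-Quasar}, our method needs
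\begin{equation}\label{eq-Intro}
O\Big(\big(\tfrac{LR^3}{\gamma^3\eps}\big)^{2/7}\,\ln\big(2+\tfrac{\mu R^2}{\gamma^2\eps}\big)\Big)
\end{equation}
oracle calls. Here $R$ measures the Bregman distance from $x_0$ to $x^*$, and $\mu$ bounds the negative curvature of $F$. The method does not use $\mu$. We assume neither bounded level sets nor a Lipschitz gradient of the scaling function. In the setting of \cite{DN21}, one can take $\gamma=1$, $\mu=0$ and $R=\sigma^{-1/2}D$, so \eqref{eq-DN} is replaced by $O\big((LD^3/(\sigma^{3/2}\eps))^{2/7}\big)$. For convex functions this exponent is not new. Our contributions are the bound \eqref{eq-Intro} without convexity and a lower bound which matches it up to the logarithm, including the power of $\gamma$.

Each step minimizes the model $\Omega+\psi$ globally over a contracted Bregman ball. For convex $f$, this is a convex problem. In the unconstrained Euclidean case, it is the classical trust-region problem, which is tractable for indefinite Hessians as well \cite{CGT}. For nonconvex $f$ with a general $\psi$ or a general norm, the subproblem can be computationally hard. In that case, \eqref{eq-Intro} bounds only the numbers of oracle calls and subproblems.

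We use several known ideas. Contracted domains come from \cite{DN20a,DN20b}, and acceleration by minimization over small balls comes from \cite{Ball}. Projections of a prox-center onto cuts are the basis of level methods \cite{LNN,Lan}. Bisection on a segment is used against nonconvexity in \cite{HSS,KL}. Our hard function is a cubic variant of the first-order construction of Hinder, Sidford and Sohoni \cite{HSS}, which builds on \cite{CDHS}.

\vspace{1ex}\noindent
{\bf Contents.}
Section~\ref{sc-Step} describes one step, and Section~\ref{sc-Search} describes the bisection. The main theorem is proved in Section~\ref{sc-Process}, and the lower bound in Section~\ref{sc-Lower}. Section~\ref{sc-Adapt} removes the need to know $L$. Section~\ref{sc-High} treats models of other orders and uniformly convex scaling functions.

\vspace{1ex}\noindent
{\bf Notation.}
Let $\E$ be a finite-dimensional real space with an arbitrary norm $\|\cdot\|$, and let $\|\cdot\|_*$ be the dual norm. We consider the problem
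\[
F^*=\min_{x\in\dom\psi}\big[\,F(x)=f(x)+\psi(x)\,\big],
\]
where $\psi$ is proper, closed and convex. Let $Q$ be the closure of $\dom\psi$. The function $f$ is twice continuously differentiable near $Q$ and may be nonconvex. Denote
\[
\Omega(y;u)=f(y)+\la\nabla f(y),u-y\ra+\tfrac12\la\nabla^2f(y)(u-y),u-y\ra .
\]
We assume that $\nabla^2 f$ is $L$-Lipschitz on $Q$ in the operator norm from $\E$ to $\E^*$. Only two consequences are used: for $y,u\in Q$,
\begin{align}
|f(u)-\Omega(y;u)|&\leq\tfrac L6\|u-y\|^3,\label{eq-TF}\\
\|\nabla f(u)-\nabla_u\Omega(y;u)\|_*&\leq\tfrac L2\|u-y\|^2.\label{eq-TG}
\end{align}

Put $\partial F(x)=\nabla f(x)+\partial\psi(x)$. Throughout the paper, we assume that \eqref{eq-Quasar} holds for a fixed minimizer $x^*$, all $x\in\dom\psi$ and all $F'(x)\in\partial F(x)$. The value $\la F'(x),x^*-x\ra$ is at most the derivative of $F$ at $x$ in the direction $x^*-x$. Hence convex and star-convex functions satisfy \eqref{eq-Quasar} with $\gamma=1$.

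The scaling function $d$ is differentiable near $Q$ and $1$-strongly convex on $Q$:
\begin{equation}\label{eq-Breg}
\beta(x,u):=d(u)-d(x)-\la\nabla d(x),u-x\ra\;\geq\;\tfrac12\|u-x\|^2,\qquad x,u\in Q.
\end{equation}
The method is given $\gamma$, a point $x_0\in\dom\psi$, and a number $R>0$ with $\beta(x_0,x^*)\leq\frac12R^2$. Finally, let $\B=\{x:\|x-x_0\|\leq3R\}$, and let $\mu\geq0$ satisfy
\begin{equation}\label{eq-Mu}
F(u)\geq F(x)+\la g,u-x\ra-\tfrac\mu2\|u-x\|^2,\qquad x,u\in\B\cap\dom\psi,\quad g\in\partial F(x).
\end{equation}
This is not an additional assumption, since $\mu=\|\nabla^2f(x_0)\|+3LR$ is always admissible. If $F$ is convex, we can take $\mu=0$. If $\psi\equiv0$, then $\nabla^2f(x^*)\succeq0$ and we can take $\mu=4LR$.

\section{Contracted Bregman step}\label{sc-Step}

Fix a center $v\in Q$ and a radius $r>0$, and consider the Bregman ball
\[
W=\{w\in Q:\ \beta(v,w)\leq\tfrac12r^2\}.
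\]
For $z\in\dom\psi$ and $\tau\in(0,1]$, our \emph{step} computes
\begin{equation}\label{def-T}
y=(1-\tau)z+\tau v,\qquad C=(1-\tau)z+\tau W,\qquad
T\in\Argmin_{u\in C}\big[\,\Omega(y;u)+\psi(u)\,\big].
\end{equation}
If $f$ is convex, the constraint $\beta(v,w)\leq\frac12r^2$ has a Lagrange multiplier $A\geq0$. For $\tau=1$, we then obtain a step of the form \eqref{met-DN} from the point $v$. If $\psi\equiv0$ and $d=\frac12\|\cdot\|_2^2$, then for any $f$ there is $A\geq 0$ such that
\[
(\nabla^2f(y)+AI)(T-y)=-\nabla f(y),\qquad \nabla^2f(y)+AI\succeq0 .
\]

\begin{lemma}\label{lm-Step}
The point $T$ exists, and there is $g\in\partial F(T)$ such that for all $u\in C$
\begin{align}
F(T)&\leq F(u)+\tfrac13L(\tau r)^3,\label{eq-Val}\\
\la g,u-T\ra&\geq-L(\tau r)^3.\label{eq-Stat}
\end{align}
\end{lemma}

\begin{proof}
The set $W$ is convex and compact, and it is a neighborhood of $v$ relative to $Q$. Hence $\ri W\subseteq\ri Q$, and
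\[
\ri C=(1-\tau)z+\tau\ri W\subseteq\ri Q=\ri\dom\psi .
\]
Thus the minimum in \eqref{def-T} is finite and attained. Moreover, the sum rule for subdifferentials applies to $\psi$ and the indicator of $C$, since the relative interiors of their domains intersect \cite[Theorem~23.8]{Ro}. So there is $\psi'(T)\in\partial\psi(T)$ with
\begin{equation}\label{eq-Opt}
\la\nabla_u\Omega(y;T)+\psi'(T),u-T\ra\geq0,\qquad u\in C.
\end{equation}
By \eqref{eq-Breg}, every point of $C$ lies within distance $\tau r$ of $y$. Applying \eqref{eq-TF} at $T$ and at $u$, we get \eqref{eq-Val}. Put $g=\nabla f(T)+\psi'(T)$. By \eqref{eq-Opt} and \eqref{eq-TG},
\[
\la g,u-T\ra\geq-\tfrac L2(\tau r)^2\|u-T\|\geq-L(\tau r)^3. \qedhere
\]
\end{proof}

We regard $\psi'(T)$ as part of the solution of the subproblem. One step therefore needs a second-order oracle call at $y$ and a first-order call at $T$.

\section{Descent or separation}\label{sc-Search}

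In this section, $v$ and $r$ are fixed, with $\|v-x_0\|\leq2R$ and $r\leq R$. Then $W\subseteq\B$, so a step from $z\in\B\cap\dom\psi$ stays in this set. We show that a few steps either decrease the objective or produce a half-space that misses $W$.

It is convenient to write $\tau=1-e^{-s}$ with $s>0$. Note that
\begin{equation}\label{eq-Tau}
(1-\tau)s\leq\tau\leq s.
\end{equation}
Denote by $C(z,s)$ and $T(z,s)$ the set and the computed point in \eqref{def-T}. For a parameter $\delta>0$, define
\begin{equation}\label{def-Theta}
\theta(s)=\delta s-\tfrac49Lr^3s^3,\qquad s_0=\Big(\frac{\delta}{Lr^3}\Big)^{1/2}.
\end{equation}
The coefficient $\frac49$ is chosen so that
\begin{equation}\label{eq-Theta}
2\theta(s/2)=\theta(s)+\tfrac13Lr^3s^3 .
\end{equation}
We call a pair $(z,s)$ \emph{successful} if $F(T(z,s))\leq F(z)-\theta(s)$. The key fact is that an unsuccessful step has an unsuccessful half.

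\begin{lemma}\label{lm-Half}
Let $z'=T(z,s/2)$. If $(z,s/2)$ and $(z',s/2)$ are both successful, then so is $(z,s)$.
\end{lemma}

\begin{proof}
Let $z''=T(z',s/2)$ and $\tau'=1-e^{-s/2}$. For some $w',w''\in W$, we have
\[
z''=(1-\tau')^2z+\tau'(1-\tau')w'+\tau'w''.
\]
Since $(1-\tau')^2=e^{-s}$ and $W$ is convex, $z''\in C(z,s)$. By \eqref{eq-Val}, \eqref{eq-Tau} and \eqref{eq-Theta},
\[
F(T(z,s))\leq F(z'')+\tfrac13Lr^3s^3\leq F(z)-2\theta(s/2)+\tfrac13Lr^3s^3=F(z)-\theta(s).\qedhere
\]
\end{proof}

With the output $(T,g)$ of a step, we associate the set
\begin{equation}\label{def-P}
P=\{u\in Q:\ \la g,T-u\ra\geq3\delta\}.
\end{equation}
We call $(T,P)$ a \emph{cut} if $P\cap W=\emptyset$. Equivalently, either $P$ is empty or $\min_{u\in P}\beta(v,u)>\frac12r^2$. So this property is tested by one Bregman projection.

\begin{lemma}\label{lm-Cut}
Let $z\in\B\cap\dom\psi$, and let $(z,s)$ be unsuccessful. If $s\leq s_0$ and $18\mu R^2s\leq\delta$, then the step $T=T(z,s)$ gives a cut.
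\end{lemma}

\begin{proof}
Since $z\in\B$ and $W\subseteq\B$, we have $\|T-z\|\leq6\tau R$. The pair is unsuccessful and $\theta(s)\leq\delta s$, so \eqref{eq-Mu} gives
\[
\la g,T-z\ra\geq F(T)-F(z)-\tfrac\mu2\|T-z\|^2>-\delta s-18\mu R^2\tau^2 .
\]
Take $w\in W$ and put $u=(1-\tau)z+\tau w\in C(z,s)$. By \eqref{eq-Stat},
\[
\tau\la g,w-T\ra=\la g,u-T\ra+(1-\tau)\la g,T-z\ra
>-L(\tau r)^3-(1-\tau)\delta s-18\mu R^2\tau^2 .
\]
Dividing by $\tau$ and using \eqref{eq-Tau}, we obtain
\[
\la g,w-T\ra>-Lr^3s^2-\delta-18\mu R^2s\geq-3\delta .
\]
Thus $w\notin P$.
\end{proof}

These two lemmas lead to the following procedure, which starts from $x\in\B\cap\dom\psi$.
\begin{equation}\label{met-Search}
\algbox{
\centerline{\bf Bisection with Shrinking Trust Regions}\medskip
{\bf Initialization.} Set $(z,s)=(x,s_0)$ and compute $T(z,s)$. If this pair is successful, return $T(z,s)$ as a \emph{descent point}.\medskip

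1). If the step $T(z,s)$ gives a cut, return this cut.\medskip

2). Compute $z'=T(z,s/2)$. If $(z,s/2)$ is successful, compute $T(z',s/2)$ and replace $z$ by $z'$.\medskip

3). Replace $s$ by $s/2$ and go to 1).
}
\end{equation}

\begin{theorem}\label{th-Search}
Let $J\geq0$ be an integer with $2^J\delta\geq18\mu R^2s_0$. Procedure \eqref{met-Search} either makes one step and returns a point $x_+$ with
\begin{equation}\label{eq-Desc}
F(x_+)\leq F(x)-\tfrac59\delta s_0,
\end{equation}
or makes at most $1+2J$ steps and returns a cut.
\end{theorem}

\begin{proof}
If $(x,s_0)$ is successful, then \eqref{eq-Desc} holds because $\theta(s_0)=\frac59\delta s_0$. Otherwise, by Lemma~\ref{lm-Half} and induction, the pair $(z,s)$ is unsuccessful at every visit to Item~1. Each halving costs at most two steps. After $J$ halvings, Lemma~\ref{lm-Cut} applies.
\end{proof}

Note that we have not yet used condition \eqref{eq-Quasar}.

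\section{Complexity of the minimization process}\label{sc-Process}

The method works in stages. A stage receives a point $x\in\B\cap\dom\psi$ and a target accuracy $\bar\eps\in(0,\frac13LR^3)$. Its parameters are
\begin{equation}\label{eq-Par}
\bar K=\frac{LR^3}{\gamma^3\bar\eps},\qquad M=\lceil\bar K^{2/7}\rceil,\qquad
r=\frac R{\sqrt M},\qquad \delta=\frac{\gamma\bar\eps}3 .
\end{equation}
\begin{equation}\label{met-Stage}
\algbox{
\centerline{\bf Stage $\mathcal S(x,\bar\eps)$}\medskip
{\bf Initialization.} Set $v=x_0$ and choose the parameters \eqref{eq-Par}.\medskip

{\bf Iteration.} Run procedure \eqref{met-Search} from $x$ with center $v$.\medskip

1). If it returns a descent point $x_+$, set $x=x_+$.\medskip

2). If it returns a cut $(T,P)$, record $T$. If $P=\emptyset$, stop. Otherwise, replace $v$ by $\argmin_{u\in P}\beta(v,u)$. Stop if $\|v-x_0\|>2R$ or if this was the $M$th cut.\medskip

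{\bf Output.} The recorded point with the smallest value of $F$.
}
\end{equation}
The stopping rule ensures the assumptions of Section~\ref{sc-Search} at every call of \eqref{met-Search}. In particular, the output belongs to $\B\cap\dom\psi$.

\begin{lemma}\label{lm-Corr}
When the stage stops, its output $\hat x$ satisfies $F(\hat x)-F^*<\bar\eps$.
\end{lemma}

\begin{proof}
Assume that $F(T)-F^*\geq\bar\eps$ for all recorded points. By \eqref{eq-Quasar}, we have $\la g,T-x^*\ra\geq\gamma\bar\eps=3\delta$. So $x^*\in P$ for every cut, and no set $P$ is empty.

Let $v_0=x_0,v_1,\dots$ be the successive centers. The optimality condition for the projection gives $\la\nabla d(v_{i+1})-\nabla d(v_i),x^*-v_{i+1}\ra\geq0$. Therefore,
\[
\beta(v_{i+1},x^*)\leq\beta(v_i,x^*)-\beta(v_i,v_{i+1})<\beta(v_i,x^*)-\tfrac12r^2,
\]
where the last inequality is the definition of a cut. Hence
\[
0\leq\beta(v_i,x^*)<\tfrac12R^2\big(1-\tfrac iM\big),\qquad i\geq1 .
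\]
This implies $i<M$ and $\|v_i-x_0\|\leq\|v_i-x^*\|+\|x^*-x_0\|\leq2R$. Thus none of the stopping conditions can hold, which is a contradiction.
\end{proof}

For the final accuracy $\eps>0$, denote
\begin{equation}\label{def-KJ}
K=\frac{LR^3}{\gamma^3\eps},\qquad
J=\Big\lceil\log_2\Big(1+\frac{54\mu R^2}{\gamma^2\eps}\Big)\Big\rceil .
\end{equation}

\begin{lemma}\label{lm-Cost}
Let $\bar\eps\geq\eps$ and $F(x)-F^*\leq2\bar\eps$. Then the stage produces at most $19\bar K^{2/7}$ descent points, and it stops after at most $(21+4J)\bar K^{2/7}$ steps.
\end{lemma}

\begin{proof}
Since $\bar K\geq1$, we have $\bar K^{2/7}\leq M\leq2\bar K^{2/7}$. By \eqref{def-Theta} and \eqref{eq-Par}, $\gamma s_0=M^{3/4}/\sqrt{3\bar K}$. Hence
\begin{equation}\label{eq-S0}
\tfrac1{\sqrt3}\,\bar K^{-2/7}\;\leq\;\gamma s_0\;\leq\;\tfrac{2^{3/4}}{\sqrt3}\,\bar K^{-2/7}\;\leq\;1 .
\end{equation}
Cuts do not change $x$. So, by \eqref{eq-Desc}, the number of descent points is at most
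\[
\frac{2\bar\eps}{\frac59\delta s_0}=\frac{54}{5\gamma s_0}\leq19\bar K^{2/7}.
\]
By \eqref{eq-S0}, we also have $18\mu R^2s_0/\delta\leq54\mu R^2/(\gamma^2\bar\eps)\leq2^J$. By Theorem~\ref{th-Search}, the cuts cost at most $M(1+2J)\leq(2+4J)\bar K^{2/7}$ steps in total.
\end{proof}

We can now write down the complete method.
\begin{equation}\label{met-Main}
\algbox{
\centerline{\bf Newton Method with Bregman Cuts}\medskip
{\bf Initialization.} Compute $\hat x_0$ by step \eqref{def-T} with $z=v=x_0$, $r=R$ and $\tau=1$. Let $m\geq0$ be the least integer with $2^m\eps\geq\frac13LR^3$.\medskip

{\bf $j$th stage ($1\leq j\leq m$).} Set $\hat x_j=\mathcal S(\hat x_{j-1},\,2^{m-j}\eps)$.\medskip

{\bf Output.} The point $\hat x_m$.
}
\end{equation}

\begin{theorem}\label{th-Main}
Let $F$ be $\gamma$-quasar-convex. Then method \eqref{met-Main} returns a point with $F(\hat x_m)-F^*\leq\eps$. If $\eps\geq\frac13LR^3$, it makes one step. Otherwise, the number of steps is at most
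\begin{equation}\label{eq-Main}
24\,(5+J)\Big(\frac{LR^3}{\gamma^3\eps}\Big)^{2/7},
\end{equation}
with $J$ defined by \eqref{def-KJ}. If $F$ is convex, one can take $J=0$. If $\psi\equiv0$, one can take $J=\lceil\log_2(1+216LR^3/(\gamma^2\eps))\rceil$.
\end{theorem}

\begin{proof}
In the initial step, $x^*\in W=C$. By \eqref{eq-Val}, $F(\hat x_0)-F^*\leq\frac13LR^3\leq2^m\eps$. This settles the case $m=0$.

Let $m\geq1$. By the minimality of $m$, all targets $2^{m-j}\eps$ with $j\geq1$ are less than $\frac13LR^3$. By induction, Lemmas~\ref{lm-Corr} and~\ref{lm-Cost} apply to every stage and give $F(\hat x_j)-F^*<2^{m-j}\eps$. Since $K\geq1$, the total number of steps is at most
\begin{equation}\label{eq-Sum}
1+(21+4J)K^{2/7}\sum_{i\geq0}2^{-2i/7}\;\leq\;1+5.6\,(21+4J)K^{2/7}\;\leq\;24(5+J)K^{2/7}-1 .
\end{equation}
The last two claims follow from the admissible values of $\mu$ listed after \eqref{eq-Mu}.
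\end{proof}

\begin{remark}
If a bound on $\mu$ is known, put $\Lambda=1+2J$ and take $M=\lceil(\bar K/\Lambda^2)^{2/7}\rceil$. We still have $\gamma s_0\leq1$, and the proof of Lemma~\ref{lm-Cost} bounds the cost of a stage by
\[
19\bar K^{1/2}M^{-3/4}+M\Lambda\leq20\bar K^{2/7}\Lambda^{3/7}+\Lambda .
\]
So the logarithm then enters the leading term with the power $3/7$.
\end{remark}

For very small $\gamma$ and low accuracy, a simpler scheme is faster. It uses only cuts, in the spirit of Newton extragradient methods.

\begin{lemma}\label{lm-Low}
A point with residual less than $\eps$ can be found in at most $M=\lfloor(LR^3/(\gamma\eps))^{2/3}\rfloor+1$ steps.
\end{lemma}

\begin{proof}
Run one stage with $\bar\eps=\eps$ and this value of $M$, replacing procedure \eqref{met-Search} by a single step with $\tau=1$. Then $C=W$ and $Lr^3<\gamma\eps=3\delta$. By \eqref{eq-Stat}, every step gives a cut. The proof of Lemma~\ref{lm-Corr} is unchanged.
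\end{proof}

Restarts give a counterpart of the linear rate proved in \cite{DN21} for uniformly convex functions.

\begin{corollary}
Suppose in addition that $\beta(x,u)\leq\frac1{2\sigma}\|u-x\|^2$ on $Q$, and that $F(x)-F^*\geq\frac{\sigma_3}3\|x-x^*\|^3$ on $\dom\psi$. Put $K_3=6L/(\gamma^3\sigma^{3/2}\sigma_3)$. If $F$ is convex or $\psi\equiv0$, then a known bound $\Delta$ on the residual can be halved in $O\big(1+K_3^{2/7}\ln(2+K_3)\big)$ steps. For convex $F$, the logarithm can be omitted.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th-Main} with the current point as $x_0$, with $R=\sigma^{-1/2}(3\Delta/\sigma_3)^{1/3}$ and $\eps=\Delta/2$. Then $K=K_3$.
\end{proof}

\section{Lower complexity bound}\label{sc-Lower}

In this section, the norm is Euclidean, $d=\frac12\|\cdot\|^2$, $\psi\equiv0$ and $x_0=0$. We consider arbitrary deterministic methods whose oracle returns the value, the gradient and the Hessian.

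For a vector $w$ of any dimension, including dimension one, define
\[
\varphi(w)=1-(1-\|w\|^2)_+^3\in[0,1].
\]
This function is twice continuously differentiable. For $\|w\|\geq1$, it equals one and its first two derivatives vanish. Inside the unit ball,
\[
\nabla^2\varphi(w)=6(1-\|w\|^2)^2I-24(1-\|w\|^2)ww^T .
\]
The derivative of this matrix along a unit vector has norm at most $72\|w\|-24\|w\|^3\leq48$. So $\nabla^2\varphi$ is $48$-Lipschitz. Further, $\la\nabla\varphi(w),w\ra=6\|w\|^2(1-\|w\|^2)_+^2\geq0$, and
\begin{align}
\la\nabla\varphi(w),w\ra&\geq\varphi(w)&&\text{if }\|w\|^2\leq\tfrac13,\label{eq-Phi1}\\
\la\nabla\varphi(w),w\ra&\geq\tfrac15&&\text{if }\tfrac14\leq\|w\|\leq\tfrac12.\label{eq-Phi2}
\end{align}
Indeed, with $t=\|w\|^2$, the difference of the two sides of \eqref{eq-Phi1} is $t(3-9t+5t^2)$. In \eqref{eq-Phi2}, the left-hand side is at least $6\cdot\frac1{16}\cdot\frac9{16}$.

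Given an integer $N\geq1$ and $\gamma\in(0,1]$, put
\[
n=4N,\qquad \eta=\min\Big\{1,\frac1{64\gamma n}\Big\},\qquad b=\min\Big\{n^{3/2},\frac{\eta^2}{64\gamma}\Big\}.
\]
For $z\in\R^n$, with the convention $z_0=0$, define
\[
h(z)=E(z)+\eta^3\sum_{i=1}^n\varphi(z_i)+b\,\varphi\Big(\frac z{\sqrt{3N}}\Big),\qquad
E(z)=\sum_{i=1}^n|z_i-z_{i-1}|^3 .
\]
Clearly, $h\geq0$ and $h(0)=0$.

\begin{lemma}\label{lm-Hard}
The Hessian of $h$ is $160$-Lipschitz, and $\la\nabla h(z),z\ra\geq\gamma h(z)$ for all $z\in\R^n$.
\end{lemma}

\begin{proof}
For $a\in\R^n$ with $a_0=0$, we have $|a_i-a_{i-1}|\leq\sqrt2\|a\|$ and $\sum_i(a_i-a_{i-1})^2\leq4\|a\|^2$. Hence $\nabla^2E$ is Lipschitz with constant $24\sqrt2\leq34$. The other two terms of $h$ contribute at most $48$ and $48(4/3)^{3/2}\leq74$. This proves the first claim.

Note that $\la\nabla E(z),z\ra=3E(z)$. If $|z_i|\leq\frac12$ for all $i$, then $\|z\|^2/(3N)\leq\frac13$. In this case, \eqref{eq-Phi1} gives $\la\nabla h(z),z\ra\geq h(z)$.

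Otherwise, let $j$ be the first index with $|z_j|>\frac12$. Let $i\geq0$ be the last index before $j$ with $|z_i|<\frac14$, and put $l=j-i$. By H\"older's inequality, $E(z)\geq|z_j-z_i|^3/l^2\geq1/(64l^2)$. Inequality \eqref{eq-Phi2} applies to the $l-1$ coordinates between $i$ and $j$. Therefore,
\[
\la\nabla h(z),z\ra\geq E(z)+\frac1{32l^2}+\frac{\eta^3(l-1)}5\geq E(z)+\frac{\eta^2}{32}.
\]
The last inequality is clear if $l\leq1/\eta$. If $l>1/\eta$, then $l\geq2$, and it follows from $l-1\geq l/2\geq1/(2\eta)$. On the other hand,
\[
\gamma h(z)\leq E(z)+\gamma\eta^3n+\gamma b\leq E(z)+\frac{\eta^2}{64}+\frac{\eta^2}{64}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th-Lower}
Let $L,R>0$, $\gamma\in(0,1]$ and $N\geq1$. For every deterministic method on $\R^{5N+1}$ making at most $N$ oracle calls, there is a $\gamma$-quasar-convex function $f$ with $L$-Lipschitz Hessian and $\|x^*\|=R$, such that the output $\hat x$ satisfies
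\begin{equation}\label{eq-Lower}
f(\hat x)-f(x^*)\;\geq\;2^{-33}LR^3\min\Big\{1,\ \frac1{\gamma N^{3/2}},\ \frac1{\gamma^3N^{7/2}}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\lambda=R/\sqrt n$, and let $\mathbf 1\in\R^n$ be the vector of ones. For a matrix $U$ with orthonormal columns $u_1,\dots,u_n\in\R^{5N+1}$, put
\[
z(x)=\mathbf 1-U^Tx/\lambda,\qquad f(x)=\frac{L\lambda^3}{160}\,h(z(x)),\qquad x^*=\lambda U\mathbf 1 .
\]
Then $\|x^*\|=R$, $f(x^*)=0$, and $\la\nabla f(x),x-x^*\ra=\frac{L\lambda^3}{160}\la\nabla h(z(x)),z(x)\ra$. By Lemma~\ref{lm-Hard}, $f$ belongs to the required class.

We choose $U$ by a resisting oracle. Suppose that $j\leq N$ and $\la u_i,x\ra=0$ for all $i\geq j$. Then $z_i(x)=1$ for $i\geq j$, and $\|z(x)\|^2\geq3N$. The following terms of $h$ then have zero gradient and Hessian at $z(x)$: the terms $|z_i-z_{i-1}|^3$ with $i>j$, the terms $\varphi(z_i)$ with $i\geq j$, and the last term. Their values are known. Thus the answer of the oracle at $x$ depends only on $u_1,\dots,u_j$.

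We may assume that the method makes exactly $N$ queries $x^1,\dots,x^N$. After receiving $x^j$, choose a unit vector $u_j$ orthogonal to $x^1,\dots,x^j$ and to $u_1,\dots,u_{j-1}$, and answer as above. After receiving $\hat x$, complete the orthonormal system by vectors $u_{N+1},\dots,u_n$ orthogonal to $x^1,\dots,x^N,\hat x$. This is possible in dimension $n+N+1$. All answers are consistent with the resulting function.

The last $3N$ coordinates of $z(\hat x)$ equal one, so $h(z(\hat x))\geq b$. Hence
\[
f(\hat x)\geq\frac{LR^3}{160}\cdot\frac b{n^{3/2}}
=\frac{LR^3}{160}\min\Big\{1,\ \frac1{2^9\gamma N^{3/2}},\ \frac1{2^{25}\gamma^3N^{7/2}}\Big\},
\]
which implies \eqref{eq-Lower}.
\end{proof}

Combining Theorem~\ref{th-Main}, Lemma~\ref{lm-Low} and Theorem~\ref{th-Lower}, we obtain the following statement.

\begin{corollary}
Let $\eps\leq2^{-34}LR^3$, and put
\[
N_*=\min\Big\{\Big(\frac{LR^3}{\gamma\eps}\Big)^{2/3},\ \Big(\frac{LR^3}{\gamma^3\eps}\Big)^{2/7}\Big\}.
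\]
The dimension-free deterministic second-order oracle complexity of unconstrained Euclidean $\gamma$-quasar-convex minimization lies between $c_1N_*$ and $c_2N_*\ln\frac{LR^3}{\gamma\eps}$, where $c_1,c_2>0$ are absolute constants.
\end{corollary}

The second term of the minimum is the smaller one when $\eps\leq\gamma^{1/2}LR^3$. We do not know whether a logarithmic factor is necessary for nonconvex functions.

\section{Adaptive choice of the Lipschitz constant}\label{sc-Adapt}

We return to the general setting. The proof of Lemma~\ref{lm-Corr} does not use the Taylor bounds. So an underestimate of $L$ cannot make a completed stage return a wrong answer. This allows a simple doubling strategy.

For $H=2^i\cdot6\eps/R^3$, $i=0,1,\dots$, run method \eqref{met-Main} with $H$ in place of $L$. Abort the run and pass to the next value of $H$ as soon as one of the following events is observed:
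\begin{itemize}
\item[(a)] a step violates $\|\nabla f(T)-\nabla_u\Omega(y;T)\|_*\leq\frac H2\|T-y\|^2$;
\item[(b)] both halves in Item~2 of procedure \eqref{met-Search} are successful;
\item[(c)] a stage produces more than $19\bar K^{2/7}$ descent points.
\end{itemize}
Return the output of the first run that is completed.

\begin{theorem}
Let $\eps<\frac13LR^3$. The adaptive method returns a point with residual less than $\eps$ after at most $170(5+J)K^{2/7}$ steps, where $K$ and $J$ are defined by \eqref{def-KJ}.
\end{theorem}

\begin{proof}
In every run, $m\geq1$. So the output of a completed run has residual less than $\eps$, by Lemma~\ref{lm-Corr} applied to the last stage.

As long as (a) does not occur, inequality \eqref{eq-Stat} holds with $H$, and hence so does Lemma~\ref{lm-Cut}. As long as (b) does not occur, the bisection keeps an unsuccessful pair. Thus each call of \eqref{met-Search} ends or is aborted within $1+2J$ steps. By (c), the number of descent points obeys the bound of Lemma~\ref{lm-Cost}, except for one step that causes an abort. By \eqref{eq-Sum}, the run costs at most $24(5+J)(HR^3/(\gamma^3\eps))^{2/7}$ steps.

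If $H\geq L$, none of the three events can occur. The first value of $H$ is less than $2L$, so the same is true of the last one. It remains to sum the geometric progression, noting that $24\cdot5.6\cdot2^{2/7}<170$.
\end{proof}

\section{Models of arbitrary order}\label{sc-High}

The analysis does not use the fact that the model is quadratic. Let $p\geq1$ be an integer, and let $q\geq2$. Assume that the $p$th derivative of $f$ is $L_p$-Lipschitz on $Q$, and let $\Omega$ be the Taylor polynomial of order $p$. Its errors in the value and in the gradient at distance $t$ are at most $L_pt^{p+1}/(p+1)!$ and $L_pt^p/p!$. Replace our assumptions on $\beta$ by
\[
\beta(x,u)\geq\tfrac1q\|u-x\|^q\quad(x,u\in Q),\qquad \beta(x_0,x^*)\leq\tfrac1qR^q .
\]
This covers, for example, the $\ell_q$-norms.

\begin{theorem}\label{th-High}
Let $F$ be $\gamma$-quasar-convex and $\eps<L_pR^{p+1}$. A point with residual at most $\eps$ can be found in
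\[
O\bigg(p\,(1+J)\Big(\frac{L_pR^{p+1}}{\gamma^{p+1}\eps}\Big)^{\alpha}\bigg)
\quad\text{steps, where}\quad \alpha=\frac q{pq+p+1}.
\]
\end{theorem}

\begin{proof}
Use the balls $W=\{w\in Q:\beta(v,w)\leq r^q/q\}$. The proof of Lemma~\ref{lm-Step} gives \eqref{eq-Val} and \eqref{eq-Stat} with the error terms $L_p(\tau r)^{p+1}$ and $2L_p(\tau r)^{p+1}$, respectively. Define
\[
\theta(s)=\delta s-2L_p(rs)^{p+1},\qquad s_0=\Big(\frac\delta{4L_pr^{p+1}}\Big)^{1/p}.
\]
Then $2\theta(s/2)-\theta(s)\geq L_p(rs)^{p+1}$, so Lemma~\ref{lm-Half} remains valid. Since $2L_pr^{p+1}s_0^p\leq\delta$, so does Lemma~\ref{lm-Cut}. A descent point decreases $F$ by at least $\theta(s_0)=\delta s_0/2$.

For a stage with target $\bar\eps<L_pR^{p+1}$, take
\[
\bar K=\frac{L_pR^{p+1}}{\gamma^{p+1}\bar\eps},\qquad M=\lceil\bar K^\alpha\rceil,\qquad r=RM^{-1/q},\qquad\delta=\frac{\gamma\bar\eps}3 .
\]
Since $Mr^q=R^q$, the proof of Lemma~\ref{lm-Corr} applies. We have $(\gamma s_0)^{-p}=12\bar KM^{-(p+1)/q}$ and $1-\alpha(p+1)/q=p\alpha$. Using $\bar K^\alpha\leq M\leq2\bar K^\alpha$ and $(p+1)/q\leq p$, we get
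\[
\tfrac12\leq(\gamma s_0)^{-1}\leq12\bar K^\alpha .
\]
Hence a stage that starts with residual at most $2\bar\eps$ has at most $12/(\gamma s_0)\leq144\bar K^\alpha$ descent points. It also has at most $2\bar K^\alpha$ cuts, each needing at most $J+1$ halvings. The initial step gives a residual of at most $L_pR^{p+1}$, so we take the least $m$ with $2^m\eps\geq L_pR^{p+1}$. Summation over the stages contributes the factor $(1-2^{-\alpha})^{-1}=O(p)$.
\end{proof}

For $q=2$, the exponent is $2/(3p+1)$, which is optimal already for convex functions \cite{ASS}. For $p=1$ and $q=2$, we recover the first-order bound $\tilde O(\gamma^{-1}\eps^{-1/2})$ of \cite{HSS,MR}, here for composite problems in general norms.

\end{document}
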